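# The Optimal Price of Sparsification: Sharp Thresholds for Sparse Recovery from a Pruned Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary signal with $s$ ones among $p$ coordinates is observed through $n$ noisy dense Gaussian measurements. All but $d$ entries of each row of the design are then deleted. We determine how many samples support recovery needs under the best possible deletion rule, which may inspect the whole design but not the labels.

For $1\le d=o(p)$ the sharp threshold is $p\log\binom ps/\log\binom pd$. When $s=o(p)$, it is attained in linear time by keeping the largest entries. When $s=\alpha p$ and $d=\psi p$ with $\psi$ small, it is attained in polynomial time and has order $p/(\psi\log(1/\psi))$. Chaabouni and Gamarnik had obtained the sufficient size $p/\psi^2$ for random deletion.

For $d=\psi p$ with any fixed $\psi\in(0,1)$ and $s=o(p)$, we give the sharp threshold through a scalar variational formula. In that regime, keeping the largest entries is strictly suboptimal. We also show that $p\log\binom ps$ nats are necessary and sufficient to store the design in any format.

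## 1 Introduction

Sparse recovery is a basic model in compressed sensing and high-dimensional regression. In its binary Gaussian form, a *signal* $\beta^\star\in\{0,1\}^p$ with support $S^\star$ of size $s$ produces the *labels*
$$Y=X\beta^\star+Z .$$
The *design* $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1)$ entries, and $Z\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$ fixed. Write $L_k=\log\binom pk$. When all of $X$ is available, two sample sizes govern the problem.

- $n_{\rm INF}=2L_s/\log s$ is the information-theoretic threshold [11, 22, 28].
- $n_{\rm ALG}=2s\log(p-s)$ is the threshold of the Lasso [27]. The problem is believed to be computationally hard well below it [11].

A dense design is expensive to store and to multiply. Chaabouni and Gamarnik [5] therefore asked whether one can delete most of its entries, after the labels have been generated, and still recover the signal. They analyzed one procedure: keep each entry independently with probability $\psi=d/p$, rescale $Y$, and minimize the squared error. For $s=\alpha p$ and small fixed $\psi$, they proved that order $p/\psi^2$ samples suffice. They gave no matching lower bound, and conjectured that no sample size suffices when $d=o(p)$.

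Their mask is *blind*: it is independent of $X$. Blind deletion is the model of regression with missing covariates [19, 23]. In learning with few observed attributes [4, 15], the learner chooses the entries, but does so before seeing them. Someone who sparsifies a stored matrix has seen all of it. This paper finds the smallest sample size achievable by any rule that uses this freedom. We know of no earlier determination of it, even up to constants.

### 1.1 Strong sparsification

Our first result (Theorem 1) is that for $d=o(p)$ the threshold is
$$n^\star=\frac{p\log\binom ps}{\log\binom pd}.\tag{1}$$
This holds down to one entry per row. The lower bound covers randomized rules that treat all rows jointly, and decoders that see the kept entries to infinite precision. Theorem 2 attains (1) in polynomial time. So the computational gap of the dense problem disappears under optimal strong sparsification.

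The converse rests on the entropic Brascamp–Lieb inequality, in the form given by Carlen and Cordero-Erausquin [3]. The sparsifier does not know the direction of $\beta^\star$, so a nat spent on describing $X$ yields only about $1/p$ nats about $S^\star$.

The closest ideas come from distributed estimation of correlations. Hadar and Shayevitz [13] transmit the position of the largest Gaussian sample, and Hadar, Liu, Polyanskiy and Shayevitz [12] prove that the resulting accuracy is optimal for one correlation. Sahasranand and Tyagi [24] find a communication cost linear in the dimension for correlation testing. Hill and Slawski [16] study regression from one-bit quantized data. Our linear-time scheme combines the idea of [13] with correlation decoding [10]. Our scheme for $s=\alpha p$ adapts the greedy encoder of Venkataramanan, Sarkar and Tatikonda [26].

### 1.2 Proportional sparsification

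Our second result (Theorem 4) concerns $d=\psi p$ with $\psi$ fixed and $s=o(p)$. The threshold is $L_s/C(\psi)$, where $C(\psi)$ is defined by a rate-distortion problem for one Gaussian variable. The optimal rule assigns to each mask, in advance, a guess for the deleted entries. It then selects a mask whose guess fits the observed design. This beats keeping the largest entries for every $\psi$. Samplers that depend on the source have been studied in a different rate-distortion model by Boda and Narayan [2].

The converse is the most delicate part of the paper, because the conditional law of the deleted entries can be very irregular. We split the information about them into a coarse part and a fine part. The coarse part is handled by a conditional central limit theorem in the spirit of [7, 21], after the decorrelation step of [8, 9]. The fine part is controlled by the Brascamp–Lieb inequality along the heat flow, and it turns out to be worth no more than the same amount of coarse information.

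### 1.3 Outline and Notations

Sections 2 and 3 state the results for the two regimes, and Sections 4 and 5 prove them. Section 6 lists open questions. Three auxiliary lemmas are proved in Appendix A.

Logarithms are natural. We write $h$ for the binary entropy function, $H$ for Shannon entropy, $\mathsf h$ for differential entropy, and $g=\frac12\log(2\pi e)$. The $i$-th row of $X$ is $X_i$, the all-ones vector is $\mathbf 1$, and $\circ$ is the entrywise product. The letter $G$ denotes a standard Gaussian variable or vector independent of the other variables present. Throughout, $p\to\infty$, $s\to\infty$, and $s\le(1-c)p$ for a fixed $c>0$.

## 2 Sparse Recovery under Strong Sparsification

### 2.1 Setting

The support $S^\star$ is uniform among the $s$-subsets of $[p]$, and $X$, $S^\star$, $Z$ are independent.

**Definition 2.1 (Sparsifier).** A *mask of degree $d$* is a matrix $B\in\{0,1\}^{n\times p}$ with exactly $d$ ones in each row. A *sparsifier* is any measurable, possibly randomized, map from $X$ to such a mask. Its output is $\tilde X=B\circ X$. *Magnitude pruning* keeps the $d$ entries of largest absolute value in each row.

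Almost surely $\tilde X$ determines $B$. A *decoder* maps $(\tilde X,Y)$ to a set $\hat S$ of size $s$. Its error is
$$\mathrm{err}=\frac{\mathbb E|\hat S\,\triangle\,S^\star|}{2s}.$$

As in [5], the mask does not depend on $Y$, so one sparsified design serves any labels collected later. Some such restriction is needed. A sparsifier that saw all of $(X,Y)$ could solve the dense problem and write the answer into the mask.

### 2.2 Results

**Theorem 1 (Optimal threshold).** Let $1\le d=o(p)$, let $n^\star$ be as in (1), and fix $\varepsilon>0$.

1. If $n\le(1-\varepsilon)n^\star$, then $\liminf\mathrm{err}>0$ for all sparsifiers and decoders.
2. If $n\ge(1+\varepsilon)n^\star$, then some sparsifier and decoder achieve $\mathbb P(\hat S=S^\star)\to1$.

Statement 1 also holds whenever $d\le\psi_0p$, for some $\psi_0=\psi_0(\varepsilon,c,\sigma)>0$. Statement 2 holds for all $1\le d<p$.

For the next theorem, let $N_j=\sum_iB_{ij}$ and define the scores
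$$R_j=\frac1{\sqrt{N_j}}\sum_{i=1}^n\operatorname{sgn}(\tilde X_{ij})\,Y_i,\tag{2}$$
with $\operatorname{sgn}(0)=0$, and $R_j=0$ if $N_j=0$.

**Theorem 2 (Efficient recovery at the threshold).** Fix $\varepsilon>0$ and let $n\ge(1+\varepsilon)n^\star$.

1. Let $s=o(p)$ and $1\le d=o(p)$. Magnitude pruning, followed by selecting the $s$ largest scores (2), has $\mathrm{err}\to0$. The assumption $s=o(p)$ can be dropped if $n/n^\star\to\infty$.
2. Let $s=\lfloor\alpha p\rfloor$ with $\alpha\in(0,1)$, and fix $\delta>0$. There is $\psi_0=\psi_0(\alpha,\delta,\varepsilon)>0$ such that, for $1\le d\le\psi_0p$, some sparsifier and decoder using polynomially many arithmetic operations have $\limsup\mathrm{err}\le\delta$.

The proof of Theorem 1 also applies to quantization, finite-precision sketching and every other form of compression.

**Corollary 3 (Storage threshold).** Suppose the decoder receives $Y$ and a possibly randomized summary of $X$ that takes at most $e^{b}$ values. Fix $\varepsilon>0$.

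1. If $b\le(1-\varepsilon)pL_s$, then $\liminf\mathrm{err}>0$, whatever the value of $n$.
2. If $b\ge(1+\varepsilon)pL_s$ and $n\ge(1+\varepsilon)n_{\rm INF}$, then some summary and decoder achieve $\mathbb P(\hat S=S^\star)\to1$.

These statements have the following consequences.

- **Price of sparsification.** With $\psi=d/p\to0$, the least possible inflation of the sample size is
$$\frac{n^\star}{n_{\rm INF}}\sim\frac{\log s}{2\psi\log(1/\psi)}.$$

- **Sparsification budget.** Let $s=\alpha p$ and let $n/p$ be large. The smallest fraction of entries one can keep solves $h(\psi)\sim h(\alpha)p/n$. It has order $(p/n)/\log(n/p)$, compared with the order $\sqrt{p/n}$ guaranteed in [5].

- **Blind masks.** For a blind mask, $\langle\tilde X_{\cdot j},Y\rangle/\|\tilde X_{\cdot j}\|$ equals $\beta_j^\star\|\tilde X_{\cdot j}\|$ plus a centered Gaussian of variance at most $s+\sigma^2$. For Bernoulli or uniform masks, $\|\tilde X_{\cdot j}\|^2\sim nd/p$, so thresholding succeeds once $n\gg pL_s/d$. This elementary remark, in line with known rates for missing covariates, already shows that the conjecture of [5] is false. Conversely, blind sparsifiers need $\Omega(pL_s/d)$ samples (Remark 4.1). They therefore lose the unbounded factor $\log(p/d)$.

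- **Observed and designed matrices.** For $s=\alpha p$, an observed Gaussian design must occupy $(1-o(1))h(\alpha)p^2$ nats. The designed matrices of [5, Theorem 1] need only $O(pd/\log d)$ non-zero entries, with $d\to\infty$ arbitrarily slowly.

*Table 1. Sample sizes for a small fixed error, when $s=\alpha p$ and $d=\psi p$ with $\psi$ small.*

| Procedure | Necessary | Sufficient |
|---|---|---|
| Bernoulli mask, rescaled least squares [5] | not given | $O(p/\psi^2)$ |
| Best blind sparsifier | $\Omega(p/\psi)$ | $O(p/\psi)$ |
| Best sparsifier (Theorems 1 and 2) | $(1-\varepsilon)\frac{h(\alpha)}{h(\psi)}p$ | $(1+\varepsilon)\frac{h(\alpha)}{h(\psi)}p$ |

**Remark 2.1 (Limitations).** The converses exclude vanishing error. They do not exclude recovering part of the support. The schemes in Theorem 1(2) and Theorem 2(2) use the mask as a code, so their output is not an approximation of $X$. Theorem 2(1) shows that such coding gains nothing for vanishing error when $s=o(p)$.

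## 3 Sparse Recovery under Proportional Sparsification

### 3.1 Setting

Fix $\psi\in(0,1)$ and let $d=\lfloor\psi p\rfloor$. Consider jointly distributed scalars $\mathsf X\sim\mathcal N(0,1)$, $\mathsf B\sim\mathrm{Ber}(\psi)$ and $\mathsf U\in\mathbb R$. They represent an entry, the decision to keep it, and a guess for its value. For $r\ge0$, define
$$D_\psi(r)=\inf\Big\{\mathbb E\big[(1-\mathsf B)(\mathsf X-\mathsf U)^2\big]:\ I(\mathsf X;\mathsf B,\mathsf U)\le r\Big\},\qquad F(r)=\frac12\log\frac1{D_\psi(r)}.$$
Let $\bar F$ be the least concave majorant of $F$ on $[0,\infty)$. The *sparsification capacity* is
$$C(\psi)=\bar F\big(h(\psi)\big).$$
Define $a_\psi$ by $\mathbb P(|G|>a_\psi)=\psi$, and put
$$D_{\rm mag}=\mathbb E\big[G^2\mathbf 1\{|G|\le a_\psi\}\big],\qquad C_{\rm mag}(\psi)=\frac12\log\frac1{D_{\rm mag}}.$$

### 3.2 Results

**Theorem 4 (Sparsification capacity).** Let $s=o(p)$ and $d=\lfloor\psi p\rfloor$, and fix $\varepsilon>0$.

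1. If $n\le(1-\varepsilon)L_s/C(\psi)$, then $\liminf\mathrm{err}>0$ for all sparsifiers and decoders.
2. If $n\ge(1+\varepsilon)L_s/C(\psi)$, then some sparsifier and decoder have $\mathrm{err}\to0$.
3. If the sparsifier must be magnitude pruning, both statements hold with $C_{\rm mag}$ in place of $C$. Moreover, $C_{\rm mag}(\psi)<C(\psi)$ for every $\psi\in(0,1)$.

Two comments help to read the formula.

- **Origin of the constraint.** There are about $e^{nph(\psi)}$ masks. The choice of mask can thus carry $h(\psi)$ nats per entry, and it must convey both $\mathsf B$ and $\mathsf U$. Magnitude pruning spends everything on $\mathsf B$. The concave majorant appears because rows can share this budget.

- **Extreme rates.** As $\psi\to0$, Theorems 1 and 4 give $C(\psi)\sim C_{\rm mag}(\psi)\sim\psi\log(1/\psi)$. As $\psi\to1$, Lemma 5.1(a) gives $C(\psi)\sim C_{\rm mag}(\psi)\sim\frac32\log\frac1{1-\psi}$. Blind masks yield at most $\frac12\log\frac1{1-\psi}+o(1)$ nats per sample.

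**Example 3.1.** Let $\psi=1/2$. Take $\mathsf U=0$ and $\mathbb P(\mathsf B=0\mid\mathsf X)=e^{-3\mathsf X^2/2}$. The distortion is $1/8$, and
$$H(\mathsf B\mid\mathsf X)=\frac{11}{16}-\sum_{k\ge2}\frac1{k(k-1)\sqrt{1+3k}}>0.372 .$$
Lemma 5.1(b) then gives $C(1/2)\ge\frac12\log8+2H(\mathsf B\mid\mathsf X)>1.78$. By comparison, $C_{\rm mag}(1/2)\approx1.32$, and the bound for blind masks is below $0.35$.

## 4 Strong Sparsification: Proofs

### 4.1 An information bound for arbitrary sparsifiers

**Lemma 4.1.** Let $V$ be a random vector in an $m$-dimensional Euclidean space, with finite second moment and finite entropy. Let $\theta$ be an independent unit vector that takes finitely many values and satisfies $\mathbb E\theta\theta^\top=I/m$. Put $V^t=V+\sqrt t\,G$. Then
$$\mathsf h(\langle V,\theta\rangle\mid\theta)\ge\frac{\mathsf h(V)}m,\tag{3}$$
$$\mathsf h(\langle V^t,\theta\rangle\mid\theta)-\mathsf h(\langle V,\theta\rangle\mid\theta)\le\frac{\mathsf h(V^t)-\mathsf h(V)}m.\tag{4}$$

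*Proof.* Proposition 3.3 of [3] gives (3). It also gives the Fisher information inequality $\mathbb E_\theta J(\langle V^u,\theta\rangle)\le J(V^u)/m$ for $u>0$. Integrating over $u\in(0,t)$ with de Bruijn's identity gives (4). ∎

We work in a setting that includes both masks and summaries. Let $M$ take finitely many values, with $(X,M)$ independent of $(S^\star,Z)$. Let $B$ be a mask of degree $d$, $0\le d\le p-2$, determined by $M$. The decoder sees $(M,\tilde X,Y)$. A sparsifier corresponds to $M=B$, and a summary to $d=0$.

Put $q=p-d$ and $m=q-1$. List the kept entries of row $i$ as $\kappa_i\in\mathbb R^d$ and the deleted ones as $\xi_i\in\mathbb R^q$. Let $V_i$ be the projection of $\xi_i$ onto the $m$-dimensional space $\mathbf 1^\perp$. Define
$$K_i=\big(\kappa_i,\ \langle\xi_i,\mathbf 1\rangle/\sqrt q\big),\qquad W=(M,K_1,\dots,K_n),\qquad W_i=(W,V_1,\dots,V_{i-1}).$$
Given $M$, the map $X_i\mapsto(K_i,V_i)$ is a linear isometry. Hence
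$$\mathsf h(K_1,\dots,K_n\mid M)+\sum_i\mathsf h(V_i\mid W_i)=\mathsf h(X\mid M)\ge npg-H(M).\tag{5}$$
Second moments bound each term on the left from above, so all these terms are finite.

Let $k$ be the number of deleted positions of a given row that lie in $S^\star$. It is hypergeometric with mean $sq/p$, and is independent of $(X,M)$. Set
$$\bar s=s\Big(1-\frac sp\Big),\quad\tau_k=k\Big(1-\frac kq\Big),\quad\lambda_k=\frac{\tau_k}{\tau_k+\sigma^2},\quad\Lambda=\frac12\mathbb E\log\frac{\bar s+\sigma^2}{\tau_k+\sigma^2}.$$
For $0<k<q$, let $\theta_k=(\mathbf 1_A-\frac kq\mathbf 1)/\sqrt{\tau_k}$, where $A$ is an independent uniform $k$-subset of $[q]$. This is a unit vector in $\mathbf 1^\perp$. By permutation invariance, $\mathbb E\theta_k\theta_k^\top=I/m$ on that space. Finally, let
$$a_{ik}=g-\mathsf h(\langle V_i,\theta_k\rangle\mid W_i,\theta_k),$$
and let $a_{ik}=0$ for $k\in\{0,q\}$.

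**Proposition 4.1.** Let $\mathcal I=I(S^\star;M,\tilde X,Y)$. Then
$$\mathcal I\le n\Lambda+\mathbb E\Big[\lambda_k\sum_ia_{ik}\Big].\tag{6}$$
Put $w=1$ if $d=0$, and $w=2+4L_d/(d+1)$ otherwise. For every $k$,
$$\sum_ia_{ik}\le\frac{H(M)+\frac12n(d+1)\log w}{m}.\tag{7}$$

*Proof.* The variable $W$ determines $(M,\tilde X)$ and is independent of $S^\star$. So
$$\mathcal I\le\mathsf h(Y\mid W)-\mathsf h(Y\mid W,S^\star).$$
It also determines $\langle X_i,\mathbf 1\rangle$, and $Y_i-\frac sp\langle X_i,\mathbf 1\rangle\sim\mathcal N(0,\bar s+\sigma^2)$. Therefore
$$\mathsf h(Y\mid W)\le ng+\frac n2\log(\bar s+\sigma^2).$$

The earlier labels $Y_{<i}$ are a function of $(W_i,S^\star,Z_{<i})$, and $Z_{<i}$ is independent of $(Y_i,W_i,S^\star)$. Hence $\mathsf h(Y\mid W,S^\star)\ge\sum_i\mathsf h(Y_i\mid W_i,S^\star)$.

Given $(W_i,S^\star)$, the label $Y_i$ is a constant plus $\sqrt{\tau_k}\langle V_i,\theta_k\rangle+Z_i$, where $A$ is the trace of $S^\star$ on the deleted positions. The conditional law of $V_i$ does not depend on $S^\star$. For any $Q$, the entropy power inequality gives $\mathsf h(\sqrt\lambda Q+\sqrt{1-\lambda}\,G)\ge\lambda\mathsf h(Q)+(1-\lambda)g$. Thus
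$$\mathsf h(Y_i\mid W_i,S^\star)\ge g+\mathbb E\Big[\tfrac12\log(\tau_k+\sigma^2)-\lambda_ka_{ik}\Big].$$
This proves (6).

Next, $\|K_i\|^2$ is at most the maximum of $\binom pd$ variables with law $\chi^2_{d+1}$. Since $\mathbb Ee^{\chi^2_{d+1}/4}=2^{(d+1)/2}$, Jensen's inequality gives $\mathbb E\|K_i\|^2\le4L_d+2(d+1)$. If $d=0$, then $\mathbb E\|K_i\|^2=1$. In both cases $\mathsf h(K_i\mid M)\le(d+1)(g+\frac12\log w)$. By (3), $a_{ik}\le g-\mathsf h(V_i\mid W_i)/m$ for $0<k<q$. Summing over $i$ and using (5) gives (7). ∎

### 4.2 Necessary conditions in Theorem 1 and Corollary 3

We first record a form of Fano's inequality. Let $\delta=\mathrm{err}$. Subadditivity of entropy over coordinates and concavity of $h$ give
$$H(S^\star\mid\hat S)\le s\,h(\delta)+(p-s)\,h\Big(\frac{\delta s}{p-s}\Big)\le s\,h(\delta)+\delta s\log\frac{ep}{\delta s}.$$
Since $L_s\ge s\log(p/s)\ge cs$, the right side is $o(L_s)$ when $\delta\to0$. Consequently,
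$$\limsup\mathcal I/L_s<1\quad\Longrightarrow\quad\liminf\mathrm{err}>0.\tag{8}$$

For a summary, $d=0$ and $\Lambda=0$. Proposition 4.1 gives $\mathcal I\le b/(p-1)$, which proves Corollary 3(1).

Now let $1\le d\le cp/4$. We claim that $\Lambda=O(d/p)$. The vector $\bar\beta=\beta^\star-\frac sp\mathbf 1$ has squared norm $\bar s$ and is isotropic in $\mathbf 1^\perp\subset\mathbb R^p$. The quantity $\tau_k$ is the squared norm of its projection onto an $m$-dimensional subspace of $\mathbf 1^\perp$. So $\tau_k\le\bar s$ and $\mathbb E(\bar s-\tau_k)=\bar sd/(p-1)$.

The count $s-k$ has mean $sd/p\le s/4$ and variance at most $sd/p$. Hence $\mathbb P(k<s/2)\le16d/(ps)$. If $k\ge s/2$, then $\tau_k\ge cs/4$. Using $\log x\le x-1$,
$$2\Lambda\le\mathbb E\frac{\bar s-\tau_k}{\tau_k+\sigma^2}\le\frac{4d}{c(p-1)}+\frac{16d}{p\sigma^2}.\tag{9}$$

Put $x=L_d/(d+1)$, so that $x\ge\frac12\log(p/d)$. Since $H(B)\le nL_d$, Proposition 4.1 and (9) yield
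$$\mathcal I\le\frac{nL_d}{p-d-1}\Big(1+\frac{\log(2+4x)}{2x}+O(1/x)\Big).$$
This is at most $(1+\varepsilon)nL_d/p$ when $d/p$ is small enough. If $n\le(1-\varepsilon)n^\star$, then $\mathcal I\le(1-\varepsilon^2)L_s$, and (8) proves Theorem 1(1). ∎

**Remark 4.1.** For a blind mask, $V_i$ is standard Gaussian given $W_i$. Then $a_{ik}=0$ and $\mathcal I\le n\Lambda$. Theorem 1(1) also covers masks with *at most* $d$ ones per row. Take $M$ to be such a mask and pad it to obtain $B$. Then $H(M)\le n(L_d+\log(d+1))$.

### 4.3 Sufficient conditions in Theorem 1 and Corollary 3

We use a version of the soft covering lemma [6]. Its short proof is in Appendix A.1.

**Lemma 4.2.** Let $(M,U,X)$ be jointly distributed, where $M$ takes finitely many values and has law $\pi$. Suppose that $\imath=\log\frac{dP_{X\mid M,U}}{dP_X}(X)$ exists. Draw a table of independent entries $u(\mu)\sim P_{U\mid M=\mu}$. There is a randomized encoder which, given the table and an independent $X\sim P_X$, outputs $M'$ with the following property. For every $\gamma>0$, the laws of $(M',u(M'),X)$ and $(M,U,X)$ are within total variation distance
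$$\mathbb P\big(\imath>\log(1/\pi(M))-\gamma\big)+e^{-\gamma/2}.$$

Whenever we use this lemma, the error is averaged over the table. Some fixed table then does at least as well.

Let $X'$ consist of the first $n'=\lceil(1+\varepsilon/2)n_{\rm INF}\rceil$ rows. As the target law, take $X'=U+G/\sqrt s$, where $U$ has i.i.d. $\mathcal N(0,1-1/s)$ entries. Let $M$ be independent and uniform on $\lfloor e^{(1+\varepsilon)pL_s}\rfloor$ values.

Here $\imath$ is a sum of $n'p$ independent terms, each with mean $\frac12\log s$ and variance at most $1$. So $\imath=(1+\varepsilon/2+o_{\mathbb P}(1))pL_s$. By Lemma 4.2 with $\gamma=p$, we may analyze the decoder under the target law, with $U$ known.

Under that law the first $n'$ labels are $U\beta^\star$ plus independent $\mathcal N(0,1+\sigma^2)$ noise. Decode by least squares over $s$-subsets. For a competitor $S$ with $|S\setminus S^\star|=\ell$, the Gaussian tail bound shows that $S$ fits at least as well as $S^\star$ with probability at most
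$$\mathbb E\exp\Big(-\frac{\|U(\mathbf 1_S-\mathbf 1_{S^\star})\|^2}{8(1+\sigma^2)}\Big)\le(1+c_0\ell)^{-n'/2},\qquad c_0=\frac1{4(1+\sigma^2)}.$$

Put $\ell_0=s/\log^2s$. Eventually $\frac{n'}2\log(1+c_0\ell_0)\ge(1+\varepsilon/4)L_s$. So the competitors with $\ell\ge\ell_0$ contribute at most $e^{-\varepsilon L_s/4}$ in total.

For $\ell<\ell_0$, concavity gives $\frac{n'}2\log(1+c_0\ell)\ge\ell L_s/\ell_0$, and there are at most $p^{2\ell}$ competitors. Their total contribution vanishes, because $L_s/\ell_0\ge\log^2s\cdot\log(p/s)\gg\log p$. This proves Corollary 3(2).

If $n\ge(1+\varepsilon)n^\star$, then $n\gg n_{\rm INF}$, and there are $e^{nL_d}\ge e^{(1+\varepsilon)pL_s}$ masks. Assigning a different mask to each value of the summary proves Theorem 1(2). ∎

### 4.4 Proof of Theorem 2

#### 4.4.1 Magnitude pruning

Fix $S^\star$ and a column $j$. Write
$$R_j=\beta_j^\star\,N_j^{-1/2}\sum_iB_{ij}|X_{ij}|+R_j',$$
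where $R'_j$ is (2) with $Y_i$ replaced by $Y_i'=Y_i-\beta_j^\star X_{ij}$.

*Noise.* Given the magnitudes in row $i$, the moment generating function of $\operatorname{sgn}(X_{ij})Y'_i$ at $t$ is
$$e^{t^2\sigma^2/2}\prod_{l\in S^\star\setminus\{j\}}\cosh(t|X_{il}|).$$
This increases in $(|X_{il}|)_{l\ne j}$. For fixed $|X_{ij}|$, the indicator $B_{ij}$ decreases in those variables. Harris's inequality therefore gives
$$\mathbb E\big[e^{t\operatorname{sgn}(X_{ij})Y'_i}\,\big|\,B_{ij}=1\big]\le e^{t^2(s+\sigma^2)/2}.$$
The rows are independent. Conditioning on $(B_{ij})_i$, we obtain
$$\mathbb P(\pm R_j'>x)\le e^{-x^2/(2(s+\sigma^2))},\qquad x>0.\tag{10}$$

*Signal.* Let $N=nd/p$. Then $N\ge L_s/\log(ep)\to\infty$. The count $N_j$ is binomial with mean $N$, so $N_j/N\to1$ in probability.

Fix a small $\eta>0$ and put $a^2=2(1-\eta)\log(p/d)$. Since $p\,\mathbb P(|G|\ge a)/d\to\infty$, a given row has at least $d$ entries of magnitude at least $a$ with probability $1-o(1)$. By symmetry of the columns, $\mathbb E\sum_iB_{ij}\mathbf 1\{|X_{ij}|<a\}=o(N)$. Hence
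$$N_j^{-1/2}\sum_iB_{ij}|X_{ij}|\ge(1-o_{\mathbb P}(1))\,a\sqrt N.\tag{11}$$

*Thresholding.* Let $x=(1-\eta)a\sqrt N$ and $\omega=(1-\eta)^4n/n^\star$. Choose $\eta$ so that $\omega\ge1+\varepsilon/2$. Since $L_d\sim d\log(p/d)$, eventually
$$\frac{x^2}{2(s+\sigma^2)}\ge\omega\log(p/s).$$
Under either hypothesis of the statement, $(\omega-1)\log(p/s)\to\infty$.

Let $S_x=\{j:R_j>x\}$. By (10), $\mathbb E|S_x\setminus S^\star|\le s(s/p)^{\omega-1}=o(s)$. Since $x/\sqrt s\to\infty$, (10) and (11) give $\mathbb E|S^\star\setminus S_x|=o(s)$. The sets $\hat S$ and $S_x$ are nested, so $|\hat S\triangle S^\star|\le2|S_x\triangle S^\star|$. ∎

#### 4.4.2 Linear sparsity

The sparsifier will point to combinations of rows that isolate short blocks of the signal. We choose the constants in this order: $\eta$ small, then a block length $\ell$ large, then a group size $J$ large, and finally $\psi_0$ small.

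*Step 1: one measurement determines a block.* Let $z\sim\mathrm{Ber}(\alpha)^{\otimes\ell}$. Let $\mathcal T$ be the set of words of probability at least $e^{-\ell(h(\alpha)+\eta)}$. Then $|\mathcal T|\le e^{\ell(h(\alpha)+\eta)}$, and $\mathbb P(z\in\mathcal T)\to1$ as $\ell\to\infty$. Put
$$\rho=e^{-\ell(h(\alpha)+2\eta)},\qquad D=e^{-2\ell(h(\alpha)+3\eta)}.$$

For a uniform unit vector $u\in\mathbb R^\ell$ and fixed words $z\ne z'$, we have $\mathbb P(|\langle u,z-z'\rangle|\le2\rho)=O(\rho\sqrt\ell)$. By a union bound and averaging, some fixed $u$ has the following property. With probability $1-o_\ell(1)$, the word $z$ lies in $\mathcal T$, and $|\langle u,z-z'\rangle|>2\rho$ for all other $z'\in\mathcal T$.

Given any estimate of $\langle u,z\rangle$ with mean squared error at most $2D$, choose the best-fitting word of $\mathcal T$. This fails with probability at most $o_\ell(1)+2e^{-2\ell\eta}$. Fix $\ell$ so that this is below $\alpha\delta/2$.

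*Step 2: building the measurement from rows.* Split the coordinates into $\lfloor p/\ell\rfloor$ blocks, ignoring the remainder. For a given block, let $r_0\in\mathbb R^p$ equal $\sqrt p\,u$ on the block and zero elsewhere.

Fix a finite set $\mathcal V\subset(0,1]$ that meets $[(1-\eta)v,v]$ for every $v\in[\sqrt D,1]$. Let $\mu$ be the expected maximum of $J$ independent standard Gaussians, so $\mu^2\sim2\log J$. Take
$$N=\Big\lceil\frac{p\log(1/D)}{2(1-\eta)\log J}\Big\rceil$$
disjoint groups of $J$ rows. The same groups serve all blocks. There are enough rows when $\psi_0$ is small, since $NJ=O(p)$ and $n\ge L_s/h(\psi_0)$.

For $l=1,\dots,N$, set $r_l=r_{l-1}-c_lX_{i_l}$. Here the row $i_l$ of group $l$ and the coefficient $c_l\in\{0\}\cup\mu p^{-1/2}\mathcal V$ are chosen to minimize $\|r_l\|$. In particular, the norms never increase.

Suppose $\|r_{l-1}\|=v\sqrt p$ with $v\ge\sqrt D$. The row $x$ of group $l$ that maximizes $\langle x,r_{l-1}\rangle$ has conditional moments $\mathbb E\langle x,r_{l-1}\rangle=\mu v\sqrt p$ and $\mathbb E\|x\|^2\le p+J$. Pair it with the coefficient $\mu v'/\sqrt p$, where $v'\in\mathcal V\cap[(1-\eta)v,v]$. For large $J$ and $p$, this shows
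$$\mathbb E\big[\|r_l\|^2\mid r_{l-1}\big]\le\|r_{l-1}\|^2\Big(1-\frac{\mu^2(1-\eta^2-J/p)}p\Big)\le\|r_{l-1}\|^2e^{-2(1-\eta)(\log J)/p}.$$
Iterating gives $\mathbb E[\|r_N\|^2\mathbf 1\{\|r_N\|^2\ge Dp\}]\le Dp$. Hence $\mathbb E\|r_N\|^2\le2Dp$.

*Step 3: the mask.* For each block, record the pairs $(i_l,c_l)$ and the integer $\nu\in[-p,p]$ nearest to $\langle r_N,\mathbf 1\rangle$. The logarithm of the number of possible records is at most
$$\frac{h(\alpha)+3\eta}{1-\eta}\Big(1+\frac{\log(|\mathcal V|+1)}{\log J}\Big)p^2+o(p^2).$$
For small $\eta$ and large $J$, this is at most $(1+\varepsilon)pL_s\le nL_d$. Write the record as an integer in base $\binom pd$. Convert its digits to rows of a mask by lexicographic ranking of $d$-subsets. Both directions take polynomial time.

*Step 4: decoding.* With $\bar\beta=\beta^\star-\frac sp\mathbf 1$, the decoder computes
$$\sum_lc_lY_{i_l}+\frac sp\nu=\langle r_0,\beta^\star\rangle-\langle r_N,\bar\beta\rangle+\sum_lc_lZ_{i_l}+O(1).$$
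The vector $\bar\beta$ is independent of $r_N$, so $\mathbb E\langle r_N,\bar\beta\rangle^2\le2Dp\,\bar s/(p-1)\le Dp$. Also $\sum_lc_l^2=O(1)$. After division by $\sqrt p$, the mean squared error is eventually at most $2D$.

The law of a block of $\beta^\star$ converges to $\mathrm{Ber}(\alpha)^{\otimes\ell}$. By Step 1, the expected number of wrong coordinates is at most $\alpha\delta p/2+o(p)$. Adjusting the estimate to have size $s$ at most doubles this number. ∎

## 5 Proportional Sparsification: Proof of Theorem 4

The following two lemmas are proved in Appendices A.2 and A.3.

**Lemma 5.1.** For $r,\Delta\ge0$:

(a) $\frac12\log\frac1{1-\psi}\le F(r)\le\frac r{1-\psi}+\frac12\log\frac e{1-\psi}$.

(b) $F(r+(1-\psi)\Delta)\ge F(r)+\Delta$, and the same holds for $\bar F$.

(c) $D_\psi(r)$ is unchanged if we allow $\mathbb P(\mathsf B=1)\le\psi$.

In particular, $\bar F$ is finite, increasing, and continuous on $(0,\infty)$.

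**Lemma 5.2.** Fix $t>0$ and let $\min(k,q-k)\to\infty$. Let $\zeta\in\mathbf 1^\perp\subset\mathbb R^q$ and $\mathcal W$ be random, jointly independent of $\theta_k$. Suppose that
$$\mathbb E[\zeta\mid\mathcal W]=0,\qquad\mathbb E\sum_j\zeta_j^4=O(q),\qquad\mathbb E\|\operatorname{Cov}(\zeta\mid\mathcal W)\|_F^2=o(q^2).$$
Then
$$\mathsf h\big(\langle\zeta,\theta_k\rangle+\sqrt t\,G\mid\mathcal W,\theta_k\big)\ge g+\tfrac12\mathbb E\log\big(t+\|\zeta\|^2/q\big)-o(1).$$

### 5.1 Necessary condition

We use the notation of Section 4.1 with $M=B$. Call $k$ *typical* if $|k-sq/p|\le s^{2/3}$.

**Proposition 5.1.** Fix $t>0$. For all large $p$, every sparsifier and every typical $k$,
$$\frac1n\sum_ia_{ik}\le\bar F(h(\psi)+t)+\frac12\log(1-\psi)+t.\tag{12}$$

*Proof of Theorem 4(1).* By Chebyshev's inequality, $k$ is atypical with probability at most $s^{-1/3}$. For typical $k$, $\tau_k=(1-\psi+o(1))\bar s$. The logarithm in $\Lambda$ always lies between $0$ and $\log(1+s/\sigma^2)$. Hence $\Lambda\to\frac12\log\frac1{1-\psi}$.

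For atypical $k$, (7) gives $\frac1n\sum_ia_{ik}\le O(1)$. The right side of (12) is nonnegative by Lemma 5.1(a), and $0\le\lambda_k\le1$. So (6) yields
$$\limsup\mathcal I/n\le\bar F(h(\psi)+t)+t.$$
Let $t\to0$ and apply (8). ∎

*Proof of Proposition 5.1.* The error terms below are uniform in the sparsifier, the row $i$ and the typical $k$. For Lemma 5.2, this follows by applying it to a worst-case sequence.

*Step 1: remove the fine scale.* Let $X_i^t=X_i+\sqrt t\,G$. Form $\kappa_i^t$, $\xi_i^t$ and $V_i^t$ from it, using the original mask. Put
$$\Delta_i=\frac{\mathsf h(V_i^t\mid W_i)-\mathsf h(V_i\mid W_i)}m\ge0 .$$
By (4),
$$a_{ik}\le\Delta_i+g-\mathsf h(\langle V_i^t,\theta_k\rangle\mid W_i,\theta_k).\tag{13}$$

*Step 2: decorrelate.* Let $P_\gamma=\sqrt\gamma\,\xi_i+G'$ with fresh Gaussian noise $G'$. Let $\Sigma_\gamma=\operatorname{Cov}(\xi_i\mid W_i,P_\gamma)$. The standard identity for Gaussian channels [8, 9, 20] is
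$$\frac d{d\gamma}\mathbb E\operatorname{tr}\Sigma_\gamma=-\mathbb E\|\Sigma_\gamma\|_F^2.$$
Since $\mathbb E\operatorname{tr}\Sigma_0\le p$, some $\gamma\le p^{-1/2}$ has $\mathbb E\|\Sigma_\gamma\|_F^2\le2p^{3/2}$. Fix this $\gamma$ and set $\mathcal W=(W_i,P_\gamma)$. The added information is small:
$$I(\xi_i;P_\gamma\mid W_i)\le\tfrac\gamma2\mathbb E\|\xi_i\|^2\le\sqrt p/2.\tag{14}$$

Let $\mu=\mathbb E[\xi_i\mid\mathcal W]$, $\zeta=\xi_i-\mu$ and $\rho=t+\|\zeta\|^2/q$. Since $\mathcal W$ determines $\langle\xi_i,\mathbf 1\rangle$, we have $\zeta\in\mathbf 1^\perp$. Also $\mathbb E\sum_j\zeta_j^4\le16\,\mathbb E\sum_jX_{ij}^4=48p$. Conditioning on $\mathcal W$ can only lower the entropy in (13). Lemma 5.2 therefore gives
$$a_{ik}\le\Delta_i-\tfrac12\mathbb E\log\rho+o(1).\tag{15}$$

*Step 3: pass to one entry.* Let $T=\lfloor t^{-1}\log(\rho/t)\rfloor$. This is a nonnegative integer with bounded mean, so $H(T)=O(1)$. Choose $J\in[p]$ uniformly and independently. Put
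$$\mathsf X=\frac{X_{iJ}^t}{\sqrt{1+t}},\qquad\mathsf B=B_{iJ}.$$
If $\mathsf B=0$, let $\mathsf U$ be the coordinate of $\mu/\sqrt{1+t}$ that corresponds to $J$. Otherwise let $\mathsf U=0$.

Then $\mathsf X\sim\mathcal N(0,1)$ and $\mathbb P(\mathsf B=1\mid T)=d/p\le\psi$. The conditional distortion is
$$D_T=\mathbb E[(1-\mathsf B)(\mathsf X-\mathsf U)^2\mid T]=\frac{q\,\mathbb E[\rho\mid T]}{p(1+t)}.$$
By the definition of $T$,
$$\frac{qt}{p(1+t)}\le D_T\le\frac qp\,e^t\rho.\tag{16}$$

Given $T$, the variable $\mathsf X$ is nearly Gaussian. Indeed, the coordinates of $X_i^t$ are i.i.d., so $I(\mathsf X;T)\le H(T)/p$. Let $\epsilon_T$ be the quadratic Wasserstein distance from the conditional law of $\mathsf X$ to $\mathcal N(0,1)$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [25] gives $\mathbb E\epsilon_T^2\le2H(T)/p$.

For each value of $T$, couple a standard Gaussian optimally to $\mathsf X$, conditionally independently of $(\mathsf B,\mathsf U)$ given $\mathsf X$. Replacing $\mathsf X$ by this Gaussian does not increase the mutual information with $(\mathsf B,\mathsf U)$. It increases $\sqrt{D_T}$ by at most $\epsilon_T$. Put $r_i=I(\mathsf X;\mathsf B,\mathsf U\mid T)$. Lemma 5.1(c) and Jensen's inequality give
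$$\tfrac12\mathbb E\log(1/D_T)\le\bar F(r_i)+\mathbb E\big[\epsilon_T/\sqrt{D_T}\big]=\bar F(r_i)+o(1).$$
Combining this with (15) and (16),
$$a_{ik}\le\Delta_i+\bar F(r_i)+\tfrac12\log(1-\psi)+t/2+o(1).\tag{17}$$

*Step 4: the two scales share one budget.* Given $\mathsf B$, the index $J$ is uniform among the kept positions or among the deleted positions. Subadditivity of entropy gives
$$p\,\mathsf h(X^t_{iJ}\mid\mathsf B,\mathsf U,T)\ge\mathsf h(\kappa_i^t\mid B,T)+\mathsf h(\xi_i^t\mid\mathcal W,T).$$
The first term is at least $\mathsf h(\kappa_i\mid B)-H(T)$. By (14), the second is at least $\mathsf h(\xi_i^t\mid W_i)-H(T)-\sqrt p/2$. Since $W_i$ determines $\langle\xi_i,\mathbf 1\rangle$,
$$\mathsf h(\xi_i^t\mid W_i)=\mathsf h(V_i\mid W_i)+m\Delta_i+\tfrac12\log(2\pi et).$$
Using $r_i\le I(\mathsf X;\mathsf B,\mathsf U,T)$ and $\mathsf h(X_{iJ}^t)\le g+t/2$, we get
$$r_i+\frac mp\Delta_i\le g+\frac t2-\frac{\mathsf h(\kappa_i\mid B)+\mathsf h(V_i\mid W_i)}p+o(1).$$

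The last coordinate of $K_i$ has second moment at most $p$. So (5) implies
$$\sum_i\big[\mathsf h(\kappa_i\mid B)+\mathsf h(V_i\mid W_i)\big]\ge npg-nL_d-O(n\log p).$$
Let $\bar r$ and $\bar\Delta$ be the averages over $i$. We obtain $\bar r+\frac mp\bar\Delta\le h(\psi)+t/2+o(1)$. In particular $\bar\Delta$ is bounded, so eventually
$$\bar r+(1-\psi)\bar\Delta\le h(\psi)+t.$$
Concavity and Lemma 5.1(b) now give
$$\bar\Delta+\frac1n\sum_i\bar F(r_i)\le\bar F\big(\bar r+(1-\psi)\bar\Delta\big)\le\bar F(h(\psi)+t).$$
Averaging (17) over $i$ proves (12). ∎

### 5.2 Sufficient condition

We first show that least squares with an imputed design extracts $\frac12\log(1/D)$ nats from a row of distortion $D$. The argument follows the analyses of nearest-neighbor decoding and superposition codes [17, 18].

**Lemma 5.3.** Let $s=o(p)$ and $p'=(1-o(1))p$. Suppose the decoder knows $\hat X_{ij}$ for $j\le p'$, and that:

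- the pairs $(X_{ij},\hat X_{ij})$ are independent of each other and of the remaining columns, $S^\star$ and $Z$;
- within each row they have a common law, which is one of two fixed laws;
- $\mathbb E[X_{ij}\mid\hat X_{ij}]=\hat X_{ij}$, and $D_i=\mathbb E(X_{ij}-\hat X_{ij})^2\in(0,1)$.

If $R=\sum_i\frac12\log(1/D_i)\ge(1+\varepsilon)L_s$, then some decoder has $\mathrm{err}\to0$.

*Proof.* Note that $R=\Theta(n)$ and $s=o(n)$. For $S\subset[p']$, define
$$e_i(S)=\frac1{\sqrt s}\Big(Y_i-\sum_{j\in S}\hat X_{ij}\Big),\qquad\mathcal L(S)=\sum_i\frac{e_i(S)^2}{D_i}.$$
The decoder minimizes $\mathcal L$ over the $s$-subsets of $[p']$. We may condition on an $S^\star$ with $|S^\star\setminus[p']|=o(s)$. Fix $\delta,\gamma>0$.

Take any $s$-set $S_0$ with $S^\star\cap[p']\subset S_0\subset[p']$. The residual $e_i(S_0)$ has variance $D_i+o(1)$ and bounded fourth moment. So $\mathcal L(S_0)\le(1+\gamma)n$ with high probability.

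Let $A\subset S^\star\cap[p']$ have size $(1-\eta)s$, and put $v_i=(1-\eta)D_i+\eta$. By the central limit theorem, $e_i(A)/\sqrt{v_i}$ is asymptotically standard Gaussian, uniformly in $A$ and $i$. Choose $K$ with $\mathbb E\min(G^2,K)>1-\gamma/2$. By Hoeffding's inequality, the event
$$\mathcal E_A=\Big\{\sum_i\min\big(e_i(A)^2/v_i,K\big)\ge(1-\gamma)n\Big\}$$
fails with probability $e^{-\Omega(n)}$. There are at most $2^s$ sets $A$, so all these events hold with high probability.

Now let $|S|=s$ and $S\cap S^\star=A$. Then $e_i(S)=e_i(A)-\chi_i$, where the $\chi_i$ are independent of each other and of all the $e_i(A)$. The law of $\chi_i$ is within $o(1)$ of $\mathcal N(0,\eta(1-D_i))$ in bounded Lipschitz distance. Uniformly in $y$,
$$\mathbb Ee^{-(y-\chi_i)^2/(2D_i)}=\sqrt{D_i/v_i}\,e^{-y^2/(2v_i)}+o(1)\le(1+o(1))\sqrt{D_i/v_i}\,e^{-\frac12\min(y^2/v_i,K)}.$$
The arithmetic–geometric mean inequality gives $D_i/v_i\le D_i^\eta$. By Markov's inequality,
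$$\mathbb P\big(\mathcal L(S)\le(1+\gamma)n,\ \mathcal E_A\big)\le e^{\gamma n-\eta R+o(n)}.$$

At most $2^s\binom p{\eta s}\le e^{\eta L_s+O(s)}$ sets $S$ have a given value of $\eta$. The sum over all $S$ with $\eta\ge\delta$ is therefore at most
$$\exp\Big(\gamma n-\frac{\delta\varepsilon}{1+\varepsilon}R+o(n)\Big).$$
This vanishes for small $\gamma$. Since $\delta$ is arbitrary, $\mathrm{err}\to0$. ∎

*Proof of Theorem 4(2).* By ignoring rows, we may assume $n=O(L_s)$. The function $\bar F$ is continuous at $h(\psi)$, and it is the supremum of two-point averages of $F$. So there are two laws for $(\mathsf X,\mathsf B,\mathsf U)$ and mixing weights with the following two properties. The average of $I(\mathsf X;\mathsf B,\mathsf U)$ is strictly below $h(\psi)$. The average of $\frac12\log(1/\text{distortion})$ exceeds $C(\psi)/(1+\varepsilon/2)$.

Assign the two laws to the rows in these proportions. Let $p'=p-\lceil p^{2/3}\rceil$, and let $(X',B',U)$ be the $n\times p'$ array of independent triples with the assigned laws. Apply Lemma 4.2 with $M=B'$. By the law of large numbers, $(\log(1/\pi(B'))-\imath)/(np')$ converges in probability to a positive constant.

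From the first $p'$ columns of $X$, the sparsifier can therefore choose $B'$ so that $(X',B',u(B'))$ has the target law, up to total variation $o(1)$.

With high probability, every row of $B'$ has $\psi p'\pm p^{0.6}$ ones. The last $p-p'$ columns can then be filled so that each row has exactly $d$ ones. On the exceptional event, output any mask.

The decoder reads $B'$ from $\tilde X$ and looks up $U=u(B')$. It forms
$$\hat X_{ij}=\mathbb E[X_{ij}\mid B'_{ij},U_{ij},B'_{ij}X_{ij}],$$
computed under the target law. Its mean squared error is at most the distortion of the assigned triple. It is below $1$ because $\psi>0$. It is positive by Lemma 5.1(a), applied with $\mathbb E[\mathsf X\mid\mathsf B,\mathsf U]$ in place of $\mathsf U$. Lemma 5.3, with a smaller $\varepsilon$, finishes the proof. ∎

### 5.3 Magnitude pruning

*Sufficiency.* Assume again that $n=O(L_s)$, and fix $a>a_\psi$. With high probability no row has more than $d$ entries of magnitude above $a$. The decoder then knows $\hat X_{ij}=X_{ij}\mathbf 1\{|X_{ij}|>a\}$. Apply Lemma 5.3 with $a$ close to $a_\psi$.

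*Necessity.* Let $a_i$ be the smallest kept magnitude in row $i$. Given $\tilde X$, the deleted entries are independent. Those in row $i$ are standard Gaussians conditioned on $[-a_i,a_i]$. With probability $1-O(s^{-1/3})$, the count $k$ is typical and $|a_i-a_\psi|\le p^{-1/3}$.

We use [1, Theorem 1.2]. Consider $k$ i.i.d. variables with bounded kurtosis and bounded relative entropy from the Gaussian of the same mean and variance. The entropy of their sum is within $O(1/k)$ of that of the matching Gaussian. On the event above, the conditional entropy of $Y_i$ given $(\tilde X,S^\star)$ is thus at least $g+\frac12\log(sD_{\rm mag})-o(1)$. It is always at least $g+\log\sigma$.

Since $\mathsf h(Y_i)=g+\frac12\log(s+\sigma^2)$, we get $\mathcal I\le n(C_{\rm mag}(\psi)+o(1))$. Now apply (8).

*Strict inequality.* For small $\eta>0$, choose $a_-<a_\psi<a_+$ so that $|G|$ lies in each of $(a_-,a_\psi]$ and $(a_\psi,a_+]$ with probability $\eta$. Let $\mathsf B=0$ if $|\mathsf X|\le a_-$, let $\mathsf B=1$ if $|\mathsf X|>a_+$, and toss a fair coin in between. Take $\mathsf U=0$.

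Then $\mathsf B\sim\mathrm{Ber}(\psi)$ and $I(\mathsf X;\mathsf B)=h(\psi)-2\eta\log2$. The distortion is at most $D_{\rm mag}+\frac\eta2(a_+^2-a_-^2)=D_{\rm mag}+O(\eta^2)$. By Lemma 5.1(b),
$$C(\psi)\ge C_{\rm mag}(\psi)+\frac{2\eta\log2}{1-\psi}-O(\eta^2),$$
which exceeds $C_{\rm mag}(\psi)$ for small $\eta$. ∎

## 6 Conclusion and Future Work

Under strong sparsification, a row is worth $\frac1p\log\binom pd$ nats about the signal. To first order, the positions of the kept entries determine this value, and efficient procedures attain it. Under proportional sparsification the values matter too, and a row is worth $C(\psi)$ nats. Three questions remain open.

- **Both sparsities proportional.** For $s=\alpha p$ and $d=\psi p$, our bounds match only as $\psi\to0$.
- **Efficient coding at fixed $\psi$.** The scheme of Theorem 4(2) uses an exponentially large table and an exhaustive decoder.
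- **Local access to labels.** A rule that prunes row $i$ after seeing only $(X_i,Y_i)$ is not covered by our converse.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 4.2

Given the table, draw $M\sim\pi$ and then $X\sim P_{X\mid M,U=u(M)}$. Averaged over tables, this experiment has the target law. For a fixed table, the density of $X$ with respect to $P_X$ is
$$f(x)=\sum_\mu\pi(\mu)e^{\imath(x;\mu,u(\mu))}.$$
Let the encoder sample from the posterior of $M$ given $X$ in this experiment. The total variation distance in the lemma is then at most $\frac12\mathbb E\int|f-1|\,dP_X$.

Write $f=f_1+f_2$, where $f_1$ collects the summands that are at most $e^{-\gamma}$. The summands are independent and $\mathbb Ef(x)=1$, so $\operatorname{Var}f_1(x)\le e^{-\gamma}$. Therefore
$$\mathbb E|f(x)-1|\le e^{-\gamma/2}+2\,\mathbb Ef_2(x).$$
Finally, $\int\mathbb Ef_2\,dP_X=\mathbb P(\pi(M)e^{\imath}>e^{-\gamma})$. ∎

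### A.2 Proof of Lemma 5.1

(a) For the lower bound, take $\mathsf B$ independent of $\mathsf X$ and $\mathsf U=0$. For the upper bound, consider a triple with distortion $D$. Mutual information is the average divergence of the posterior of $\mathsf X$ from $\mathcal N(0,1)$. Keeping only the part with $\mathsf B=0$,
$$\frac{I(\mathsf X;\mathsf B,\mathsf U)}{1-\psi}\ge\tfrac12\log(2\pi)-\mathsf h(\mathsf X\mid\mathsf U,\mathsf B=0)\ge-\frac12\log\frac{eD}{1-\psi}.$$

(b) Let $\Delta>0$, and take a triple with distortion $D$. Put $v=D/(1-\psi)$ and $\nu=v/(e^{2\Delta}-1)$. On $\{\mathsf B=0\}$, observe $Q=\mathsf X-\mathsf U+\sqrt\nu\,G$ and replace $\mathsf U$ by $\mathsf U+\frac v{v+\nu}Q$.

The distortion becomes $De^{-2\Delta}$. The information grows by at most
$$(1-\psi)I(\mathsf X;Q\mid\mathsf U,\mathsf B=0)\le\frac{1-\psi}2\log\Big(1+\frac v\nu\Big)=(1-\psi)\Delta.$$
This proves the claim for $F$. It follows that $r\mapsto\bar F(r+(1-\psi)\Delta)-\Delta$ is a concave majorant of $F$, which proves the claim for $\bar F$.

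(c) Replace $\mathsf B$ by its maximum with an independent Bernoulli variable, chosen to make the mean $\psi$. Neither the information nor the distortion increases. ∎

### A.3 Proof of Lemma 5.2

Consider deterministic vectors $z\in\mathbf 1^\perp$ with $\sum_jz_j^4=O(q)$. For every fixed real $\omega$,
$$\mathbb Ee^{\mathrm i\omega\langle z,\theta_k\rangle}-e^{-\omega^2\|z\|^2/(2q)}\to0.\tag{18}$$
To see this, note that $\langle z,\theta_k\rangle$ has variance $\|z\|^2/(q-1)$, and pass to a subsequence along which it converges. If the limit is zero, (18) is immediate.

Otherwise use the central limit theorem for sampling without replacement [14]. It states that the standardized sample sum is asymptotically Gaussian if, for each $\epsilon>0$, the coordinates with $z_j^2>\epsilon\tau_k\|z\|^2/q$ carry a vanishing fraction of $\|z\|^2$. This holds here by the fourth moment bound, because $\tau_k\to\infty$.

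By Markov's inequality, (18) extends in $L^1$ to random $z$, independent of $\theta_k$, with $\mathbb E\sum_jz_j^4=O(q)$.

Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\mathcal W$. Then
$$\mathbb E\langle\zeta,\zeta'\rangle^2=\mathbb E\|\operatorname{Cov}(\zeta\mid\mathcal W)\|_F^2=o(q^2).$$
Define
$$\phi(\omega)=\mathbb E[e^{\mathrm i\omega\langle\zeta,\theta_k\rangle}\mid\mathcal W,\theta_k],\qquad\phi_0(\omega)=\mathbb E[e^{-\omega^2\|\zeta\|^2/(2q)}\mid\mathcal W].$$
Applying (18) to $\zeta-\zeta'$ gives $\mathbb E|\phi|^2=\mathbb E\phi_0^2+o(1)$. Applying it to $\zeta$ gives $\mathbb E[\phi\phi_0]=\mathbb E\phi_0^2+o(1)$. So $\mathbb E|\phi-\phi_0|^2\to0$ for each $\omega$.

Let $f$ and $f_0$ be the densities with characteristic functions $\phi e^{-t\omega^2/2}$ and $\phi_0e^{-t\omega^2/2}$. Plancherel's identity and dominated convergence give $\mathbb E\|f-f_0\|_2^2\to0$.

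Both densities are bounded by $c_t=(2\pi t)^{-1/2}$. The function $\Phi(u)=u\log(c_t/u)$ is nonnegative and uniformly continuous on $[0,c_t]$, and $\mathsf h(f)=\int\Phi(f)-\log c_t$. For each fixed $R$,
$$\mathbb E\int\Phi(f)\ge\mathbb E\int_{-R}^R\Phi(f)=\mathbb E\int_{-R}^R\Phi(f_0)+o(1).$$

The inequality $\Phi(u)\le u|x|+c_te^{-|x|}$ holds for all $x$, and $\mathbb E\int x^2f_0=O(1)$. Hence $\mathbb E\int_{|x|>R}\Phi(f_0)=O(1/R)$. Letting $R\to\infty$ gives $\mathbb E\,\mathsf h(f)\ge\mathbb E\,\mathsf h(f_0)-o(1)$.

Finally, $f_0$ is a mixture of the Gaussians $\mathcal N(0,t+\|\zeta\|^2/q)$. Concavity of entropy gives $\mathbb E\,\mathsf h(f_0)\ge g+\frac12\mathbb E\log(t+\|\zeta\|^2/q)$. ∎
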